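# A Simple Proof of Asymptotic Normality in the Assessment of Estimated Treatment Policies

Claude

*Autonomous unpublished manuscript*

**Abstract:** McKeague and Qian (2014) showed that one randomized trial can be used both to fit a treatment policy and to give an asymptotically normal estimate of its value. This article gives a simpler proof of their theorem, covering both of their estimators and both variance estimates. The setting is a trial with two equally likely treatments, a square integrable outcome, a known main effect, and a finite-dimensional model for the treatment effect that is Hölder continuous in its parameter. As in the original, the best fit is unique and almost surely nonzero, the least squares estimator is tight in the parameter space, the penalty vanishes asymptotically, and the decision indicators satisfy a Donsker condition. The proof uses no bracketing, Glivenko–Cantelli, argmax or preservation theorem. Its main step exchanges one arm of the trial with the same arm of a replicate trial.

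*Key words and phrases:* Asymptotic equicontinuity, ghost sample, inverse probability weighting, prediction intervals, treatment policies.

## 1. Introduction

Clinical trials increasingly record an image or a molecular profile of each patient before treatment. Such data can be used to fit a rule for choosing between treatments, and the decision to adopt the rule then depends on the mean outcome it would produce. Patients are scarce, so the same trial usually serves for both fitting and assessment. McKeague and Qian (2014, Theorem 2) justified this practice for policies obtained from a functional regression model. Under regularity conditions, they showed that an inverse probability weighted estimator and a locally efficient estimator both have asymptotically normal errors, with variances that can be consistently estimated.

In this paper we give an elementary proof of that theorem. The original proof treats the two estimators separately and shows that five function classes are Donsker. It draws on the bracketing versions of the Glivenko–Cantelli and central limit theorems, on preservation theorems for both properties, and on the argmax theorem. The only fact about empirical processes that we quote is the asymptotic equicontinuity of a Donsker class, and we apply it only to the classes that the theorem assumes to be Donsker.

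Later work has taken the problem in other directions. General results on the value of an estimated or optimal rule assume that the whole estimated influence function lies in a Donsker class and converges in mean square (van der Laan and Luedtke (2015); Li, Nassif and Luedtke (2024)). In the present setting, checking these two assumptions is the substance of the original proof. Sample splitting and online estimation avoid Donsker conditions, but they change the estimator (Luedtke and van der Laan (2016); Montoya et al. (2021)). Chen, Syrgkanis and Austern (2022) use the full sample under a leave-one-out stability condition, which is not among the hypotheses here. We know of no proof under these hypotheses other than the original one.

Our approach is to write both estimators as ratios of sample means, in which the parameter enters through only four terms. A single envelope controls these terms in mean square, and this settles the variance estimates. Three of the terms are handled by an identity that swaps one treatment arm with a replicate. The fourth is a sum with random signs, and is handled by one covering step. Several of these devices have well-known antecedents, which are credited in the remarks following the lemmas.

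The paper is organized as follows. Section 2 sets out the model and the estimated policy, and Section 3 states the results. Section 4 compares the two proofs. The assumptions and complete proofs are in the Appendix.

## 2. Estimating Treatment Policies via Regression Models

The data are $n$ independent copies $O_i$ of $O=(X,A,Y)\sim P$. The profile $X$ takes values in an arbitrary measurable space, and $Y$ is a real outcome. Throughout, as in McKeague and Qian (2014), the treatment $A$ is independent of $X$ and equals $\pm1$ with probability $1/2$ each. We write
$$E(Y|X,A)=m(X)+T(X)A,$$
and the main effect $m$ is taken to be known. A policy $d$ maps profiles to $\{-1,1\}$, and its value is $V(d)=E[m(X)+d(X)T(X)]$.

Let $\mathbb P_n$ be the empirical distribution and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. These operators and $P$ integrate over $O$ only, with any estimated parameter held fixed. Probabilities concerning the sample are denoted by $\Pr$, and the argument $X$ is usually suppressed.

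The treatment effect $T$ is fitted by a possibly misspecified model $\{f_\theta:\theta\in\Theta\}$ of measurable functions, where $\Theta\subset\mathbb R^k$. The estimator is a measurable minimizer
$$\hat\theta_n\in\arg\min_{\theta\in\Theta}\{L_n(\theta)+p_{\lambda_n}(\theta)\},\qquad L_n(\theta)=\mathbb P_n(Y-m-Af_\theta)^2,$$
where $p_{\lambda_n}$ is a penalty. Put $d_\theta=\operatorname{sign}(f_\theta)$, with $\operatorname{sign}(0)=1$. The estimated policy is $\hat d_n=d_{\hat\theta_n}$. The best fit $\theta_0$ minimizes $P(T-f_\theta)^2$ over $\Theta$, and we write $v_0=V(d_{\theta_0})$.

## 3. Assessing the Estimated Policy

The conditions (A1)–(A4) are listed in the Appendix. They ask for a square integrable outcome, tightness of $\hat\theta_n$ in $\Theta$, Hölder continuity of $f_\theta$ in $\theta$, and a Donsker property of the indicators $1_{f_\theta\ge0}$ and their products with $Y$ and $m$. We begin with the consistency result of McKeague and Qian (2014, Theorem 1).

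**Theorem 1.** *Assume* (A1)–(A3), *that $p_{\lambda_n}\to0$ uniformly on compact subsets of $\Theta$, and that $\theta_0$ is unique. If $P(f_{\theta_0}=0,\ T\ne0)=0$, then $V(\hat d_n)\xrightarrow{p}v_0$.*

The inverse probability weight for the policy $d_\theta$ is
$$W_\theta=2\cdot1_{A=d_\theta}=1+Ad_\theta .$$
The weighted estimator and the locally efficient estimator (Murphy et al. (2001)) of $V(\hat d_n)$ are
$$\hat V_I=\frac{\mathbb P_n(W_{\hat\theta_n}Y)}{\mathbb P_nW_{\hat\theta_n}},\qquad \hat V_L=\mathbb P_nh_{\hat\theta_n},\qquad\text{where}\quad h_\theta=W_\theta(Y-m-Af_\theta)+|f_\theta|+m .$$
The definition of $\hat V_I$ when its denominator vanishes is immaterial.

Since $W_\theta Af_\theta=Af_\theta+|f_\theta|$, the absolute value in $h_\theta$ cancels. Each estimator therefore has the form $\hat V=\mathbb P_nN_{\hat\theta_n}/\mathbb P_nD_{\hat\theta_n}$, with
$$
\begin{aligned}
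N_\theta&=Y+Ad_\theta Y, & D_\theta&=1+Ad_\theta &&\text{for }\hat V_I,\\
N_\theta&=Y+Ad_\theta Y-Ad_\theta m-Af_\theta, & D_\theta&=1 &&\text{for }\hat V_L.
\end{aligned}\tag{3.1}
$$
This is the usual way of writing an augmented estimator as a weighted one plus a term of mean zero (Tsiatis (2006)). Because $E(A|X)=0$ and $E(AY|X)=T$, in both cases
$$PN_\theta=V(d_\theta),\qquad PD_\theta=1.\tag{3.2}$$
For either estimator, define
$$\psi=N_{\theta_0}-v_0D_{\theta_0},\qquad\hat\psi=N_{\hat\theta_n}-\hat VD_{\hat\theta_n}.$$

**Theorem 2.** *Assume* (A1)–(A4), *that $p_{\lambda_n}\to0$ uniformly on compact subsets of $\Theta$, that $\theta_0$ is unique, and that $P(f_{\theta_0}=0)=0$. Then, for both $\hat V=\hat V_I$ and $\hat V=\hat V_L$,*
$$\sqrt n\,[\hat V-V(\hat d_n)]=\mathbb G_n\psi+o_p(1),\qquad\mathbb P_n(\hat\psi-\psi)^2=o_p(1).\tag{3.3}$$
*In particular:*

(a) *$\sqrt n\,[\hat V_I-V(\hat d_n)]\xrightarrow{d}N(0,\sigma_I^2)$ with $\sigma_I^2=\operatorname{Var}[W_{\theta_0}(Y-v_0)]$, and $\hat\sigma_I^2=\mathbb P_n[W_{\hat\theta_n}^2(Y-\hat V_I)^2]\xrightarrow{p}\sigma_I^2$.*

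(b) *$\sqrt n\,[\hat V_L-V(\hat d_n)]\xrightarrow{d}N(0,\sigma_L^2)$ with $\sigma_L^2=\operatorname{Var}(h_{\theta_0})$, and $\hat\sigma_L^2=\mathbb P_n(h_{\hat\theta_n}-\hat V_L)^2\xrightarrow{p}\sigma_L^2$.*

**Remark 1.** Parts (a) and (b) are Theorem 2 of McKeague and Qian (2014). No rate is imposed on $\hat\theta_n$, on the penalty, or on the probability near the decision boundary. Their requirement that the noise be independent of $(X,A)$ is not needed.

**Prediction intervals.**

Under the conditions of Theorem 2, and provided the limiting variance is positive, the interval $\hat V\pm z_{\alpha/2}\hat\sigma/\sqrt n$ contains $V(\hat d_n)$ with probability tending to $1-\alpha$.

Suppose a second model also satisfies these conditions, and mark its quantities by a superscript $c$. Subtracting the two versions of (3.3) gives
$$\sqrt n\,\big\{\hat V-\hat V^c-[V(\hat d_n)-V(\hat d_n^c)]\big\}\xrightarrow{d}N\big(0,P(\psi-\psi^c)^2\big),$$
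and shows that $\mathbb P_n(\hat\psi-\hat\psi^c)^2$ is consistent for the variance. This is Theorem A.1 of McKeague and Qian (2014), whose proof was omitted there.

## 4. Discussion

The table shows what takes the place of each part of the original argument.

| Step | McKeague and Qian (2014) | Present proof |
|---|---|---|
| Consistency of $\hat\theta_n$ | Bracketing, Glivenko–Cantelli preservation, argmax theorem | Law of large numbers on a finite net |
| Weighted indicators | Donsker preservation theorems | Identity (A.6) and Chebyshev's inequality |
| Terms in $f_\theta$ | Bracketing central limit theorem and preservation, for three classes | Cancellation in (3.1) and one covering step |
| Variance estimates | Three further Glivenko–Cantelli classes for (a), proof omitted for (b) | One envelope and Markov's inequality |
| Final expansion | Separate arguments for (a) and (b) | Identity (A.5) for both |

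The contribution here is the proof rather than the conclusions. Lemmas A.2 and A.3 can be deduced from general theorems in van der Vaart and Wellner (1996), but the special cases needed are short enough to prove directly. The Donsker condition (A4) remains a hypothesis, as it is in the original theorem, and McKeague and Qian (2014) discuss how to check it for particular models. We have not treated an estimated main effect or unknown assignment probabilities.

## Appendix: Assumptions and Proofs

**Assumptions.**

(A1) $EY^2<\infty$.

(A2) For each $\eta>0$ there is a compact $K\subset\Theta$ with $\limsup_n\Pr(\hat\theta_n\notin K)\le\eta$.

(A3) $Pf_{\theta_0}^2<\infty$, and there are $\upsilon>0$ and $\xi=\xi(X)$ with $P\xi^2<\infty$ such that, almost surely, $|f_s-f_t|\le\xi\|s-t\|^\upsilon$ for all $s,t\in\Theta$.

(A4) For each compact $K\subset\Theta$ and each $Z\in\{1,Y,m\}$, the class $\{Z1_{f_\theta\ge0}:\theta\in K\}$ is $P$-Donsker.

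**Remark A.1.** Condition (A1) is weaker than its counterpart in McKeague and Qian (2014), and implies that $m$ and $T$ are square integrable. Conditions (A3) and (A4) are theirs. Taking $\xi$ to be a function of $X$ loses nothing, since the smallest Hölder constant is such a function. We discard the null set in (A3), so that $f_\theta(x)$ is jointly measurable.

**Remark A.2.** McKeague and Qian state (A2) as boundedness in probability, and use it as the tightness hypothesis of the argmax theorem. The two notions agree when $\Theta$ is closed. For other $\Theta$, tightness is the only tenable reading, as the following example shows.

Take $\Theta=[-2,-1)\cup\{1\}$, $f_\theta\equiv\theta$, $p_{\lambda_n}(\theta)=n^{-2}/|1+\theta|$, and $Y$ standard normal and independent of $(X,A)$. Then $\hat\theta_n$ is bounded, and all the other hypotheses hold with $\theta_0=1$. Put $U_n=\mathbb P_n(AY)$. The minima of the criterion over the two parts of $\Theta$ are $\mathbb P_nY^2+1\pm2U_n+O_p(1/n)$, so $\hat d_n=\operatorname{sign}(U_n)$ with probability tending to one. Hence $\sqrt n[\hat V_I-V(\hat d_n)]\xrightarrow{d}Z_1+|Z_2|$ for independent standard normals $Z_1,Z_2$, and (a) fails.

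**Remark A.3.** We use (A4) only through asymptotic equicontinuity, which is part of the standard characterization of Donsker classes (van der Vaart and Wellner (1996, Section 2.1.2)). If $\mathcal G$ is $P$-Donsker then, for each $\eta>0$,
$$\lim_{\delta\downarrow0}\limsup_n\ \Pr{}^*\Big(\sup_{g,g'\in\mathcal G,\ P(g-g')^2<\delta}|\mathbb G_n(g-g')|>\eta\Big)=0,\tag{A.1}$$
where $\Pr^*$ is outer probability.

**Preliminaries.** Given $\eta>0$, take $K$ as in (A2), add $\theta_0$ to it, and reset $\hat\theta_n$ to $\theta_0$ whenever it falls outside $K$. The new estimator satisfies
$$\hat\theta_n\in K,\qquad L_n(\hat\theta_n)\le L_n(\theta_0)+2\sup_K|p_{\lambda_n}|=L_n(\theta_0)+o(1).\tag{A.2}$$
Theorem 1 and (3.3) assert that certain quantities tend to zero in probability. The reset changes these quantities on an event of limiting probability at most $\eta$. As $\eta$ is arbitrary, we may assume (A.2) for a fixed compact $K$.

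Next, let $B_\delta=\{|f_{\theta_0}|\le\xi\delta^\upsilon\}$. By (A3), whenever $\|\theta-\theta_0\|\le\delta$,
$$|f_\theta-f_{\theta_0}|\le\xi\delta^\upsilon,\qquad|d_\theta-d_{\theta_0}|\le2\cdot1_{B_\delta},\tag{A.3}$$
because $f_\theta$ and $f_{\theta_0}$ have the same sign outside $B_\delta$. As $\delta\downarrow0$, the sets $B_\delta$ decrease to $\{f_{\theta_0}=0\}$.

**Proof of Theorem 1.** If $\|\theta-\theta_0\|\le\delta$, then (A.3) gives $|V(d_\theta)-v_0|\le2P(|T|1_{B_\delta})$. By dominated convergence, this bound tends to $2P(|T|1_{f_{\theta_0}=0})=0$ as $\delta\downarrow0$. The result follows from Lemma A.1. ∎

**Lemma A.1.** *Under* (A1), (A3) *and uniqueness of $\theta_0$, any estimator satisfying* (A.2) *converges in probability to $\theta_0$.*

**Proof.** Put $\epsilon=Y-E(Y|X,A)$ and
$$L(\theta)=P(Y-m-Af_\theta)^2=P\epsilon^2+P(T-f_\theta)^2.$$
By Minkowski's inequality, $L_n^{1/2}$ and $L^{1/2}$ are $\upsilon$-Hölder, with constants $(\mathbb P_n\xi^2)^{1/2}=O_p(1)$ and $(P\xi^2)^{1/2}$. The law of large numbers at the points of a finite $\delta$-net of $K$ gives
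$$\sup_K|L_n^{1/2}-L^{1/2}|\le o_p(1)+\delta^\upsilon\big[(\mathbb P_n\xi^2)^{1/2}+(P\xi^2)^{1/2}\big]$$
for every $\delta>0$. Hence $\sup_K|L_n-L|=o_p(1)$, and (A.2) yields $L(\hat\theta_n)\le L(\theta_0)+o_p(1)$. Since $L$ is continuous on the compact set $K$ and has the unique minimizer $\theta_0$, we have $\hat\theta_n\xrightarrow{p}\theta_0$. ∎

**Proof of Theorem 2.** Let $g_\theta$ be any of the four functions $Ad_\theta$, $Ad_\theta Y$, $Ad_\theta m$, $Af_\theta$, and put $\Delta=g_{\hat\theta_n}-g_{\theta_0}$. We first show that
$$(\mathbb P_n+P)\Delta^2=o_p(1),\qquad\mathbb G_n\Delta=o_p(1).\tag{A.4}$$

On the event $\|\hat\theta_n-\theta_0\|\le\delta$, (A.3) gives
$$|\Delta|\le F_\delta=2(1+|Y|+|m|)1_{B_\delta}+\xi\delta^\upsilon .$$
Since $P(f_{\theta_0}=0)=0$, dominated convergence shows that $PF_\delta^2\to0$ as $\delta\downarrow0$. By Markov's inequality,
$$\Pr\big((\mathbb P_n+P)\Delta^2>\eta\big)\le\Pr(\|\hat\theta_n-\theta_0\|>\delta)+2PF_\delta^2/\eta .$$
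Letting $n\to\infty$ with Lemma A.1, and then $\delta\downarrow0$, proves the first part of (A.4).

For the three functions $Ad_\theta Z$ with $Z\in\{1,Y,m\}$, we have
$$\Delta=2A\big(Z1_{f_{\hat\theta_n}\ge0}-Z1_{f_{\theta_0}\ge0}\big).$$
The second part of (A.4) thus follows from the first part, (A4), and Lemma A.2 below. For $Af_\theta$ it follows from Lemma A.3 below, by the same use of Markov's inequality and Lemma A.1.

Property (A.4) is preserved under linear combinations, so by (3.1) it holds with $N_\theta$ or $D_\theta$ in place of $g_\theta$. In particular $\mathbb G_nD_{\hat\theta_n}=O_p(1)$, and so $\mathbb P_nD_{\hat\theta_n}\xrightarrow{p}1$. When this denominator is nonzero, (3.2) gives
$$\sqrt n\,[\hat V-V(\hat d_n)]=\frac{\mathbb G_nN_{\hat\theta_n}-V(\hat d_n)\,\mathbb G_nD_{\hat\theta_n}}{\mathbb P_nD_{\hat\theta_n}}.\tag{A.5}$$
By (A.4) and Theorem 1, the right side is $\mathbb G_n\psi+o_p(1)$. This is the first part of (3.3), and it implies that $\hat V\xrightarrow{p}v_0$. Since $|D_\theta|\le2$,
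$$|\hat\psi-\psi|\le|N_{\hat\theta_n}-N_{\theta_0}|+|v_0|\,|D_{\hat\theta_n}-D_{\theta_0}|+2|\hat V-v_0|,$$
so (A.4) also gives the second part of (3.3).

Finally, $P\psi=0$ and $P\psi^2<\infty$, so $\mathbb G_n\psi\xrightarrow{d}N(0,P\psi^2)$ by the central limit theorem. Minkowski's inequality and the law of large numbers give $\mathbb P_n\hat\psi^2\xrightarrow{p}P\psi^2$. The pair $(P\psi^2,\mathbb P_n\hat\psi^2)$ equals $(\sigma_I^2,\hat\sigma_I^2)$ for $\hat V_I$ and $(\sigma_L^2,\hat\sigma_L^2)$ for $\hat V_L$. This proves (a) and (b). ∎

**Lemma A.2.** *Let $\{u_\theta:\theta\in K\}$ be a $P$-Donsker class, jointly measurable in $\theta$ and $O$, and put $u=u_{\hat\theta_n}-u_{\theta_0}$. If $Pu^2=o_p(1)$, then $\mathbb G_n(Au)=o_p(1)$.*

**Proof.** Run a replicate trial with the same assignments. That is, given the data, draw $O_1',\dots,O_n'$ independently, with $O_i'$ following the law of $O$ given $A=A_i$. Form two hybrid trials by setting
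$$(O_i^+,O_i^-)=\begin{cases}(O_i,O_i')&\text{if }A_i=1,\\ (O_i',O_i)&\text{if }A_i=-1.\end{cases}$$
The pairs $(O_i,O_i')$ are i.i.d., and the two members of a pair have the same law given $A_i$. Hence each hybrid trial is an i.i.d. sample from $P$.

Let $\mathbb G_n'$, $\mathbb G_n^+$ and $\mathbb G_n^-$ be the empirical processes of the three new samples, all centered at $P$. Summing $A_i[u(O_i)-u(O_i')]=u(O_i^+)-u(O_i^-)$ over $i$ gives
$$\mathbb G_n(Au)=\mathbb G_n^+u-\mathbb G_n^-u+\mathbb G_n'(Au).\tag{A.6}$$
The first two terms on the right are $o_p(1)$, by $Pu^2=o_p(1)$ and (A.1) applied to each hybrid trial. The dependence of $u$ on the data is harmless here because (A.1) bounds a supremum.

For the last term, condition on the original data. This fixes $u$ and leaves the $O_i'$ independent. The mean of $u$ in arm $a$ is $Pu+aP(Au)$, and its second moment there is at most $2Pu^2$. Therefore $\mathbb G_n'(Au)$ has conditional mean $(Pu)\,\mathbb G_nA$ and conditional variance at most $2Pu^2$. Both are $o_p(1)$, since $(Pu)^2\le Pu^2$ and $\mathbb G_nA=O_p(1)$. Chebyshev's inequality, applied conditionally, completes the proof. ∎

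**Remark A.4.** The replicate trial is a version of the ghost sample of Vapnik and Chervonenkis (1971). Here the ghost shares the assignments of the real trial, and those assignments decide which observations are exchanged. The use of (A.1) at an estimated function is the argument behind Lemma 19.24 of van der Vaart (1998). Conditioning on assignments in order to apply equicontinuity within cells also appears in Roma et al. (2026).

**Lemma A.3.** *Under* (A3), *there is a constant $C$, depending only on $k$ and $\upsilon$, such that for all $n$ and $\delta>0$,*
$$E\sup_{\theta\in K,\ \|\theta-\theta_0\|\le\delta}\big|\mathbb G_n[A(f_\theta-f_{\theta_0})]\big|\le C\delta^\upsilon(P\xi^2)^{1/2}.$$

**Proof.** Condition on $X_1,\dots,X_n$, so that the $A_i$ are independent random signs. Put
$$\phi(t)=\mathbb G_n(Af_t)=n^{-1/2}\sum_iA_if_t(X_i),\qquad b=(\mathbb P_n\xi^2)^{1/2}.$$
Fix an even integer $q$ with $5^{k/q}<2^\upsilon$, and let $\|\cdot\|_q$ be the conditional $L_q$ norm. Khintchine's inequality states that $\|\sum a_iA_i\|_q\le(q\sum a_i^2)^{1/2}$ for constants $a_i$. (For even $q$, expand the $q$th power and compare with Gaussian moments.) Thus
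$$\|\phi(s)-\phi(t)\|_q\le\sqrt q\,b\,\|s-t\|^\upsilon.$$
Define
$$\omega(t,r)=\sup_{s\in K,\ \|s-t\|\le r}|\phi(s)-\phi(t)|,\qquad M=\sup_{t\in K,\ r>0}r^{-\upsilon}\|\omega(t,r)\|_q .$$
By (A3), $M\le\sqrt n\,b<\infty$.

Among the points of $K$ within distance $r$ of $t$, choose a maximal set $\{t_j\}$ with mutual distances exceeding $r/2$. The balls of radius $r/4$ about the $t_j$ are disjoint and lie in a ball of radius $5r/4$, so there are at most $5^k$ of them. By maximality,
$$\omega(t,r)\le\max_j\big[\,|\phi(t_j)-\phi(t)|+\omega(t_j,r/2)\,\big].$$
Bounding the $q$th power of the maximum by the sum of the $q$th powers gives
$$M\le5^{k/q}\big(\sqrt q\,b+2^{-\upsilon}M\big).$$
Since $5^{k/q}2^{-\upsilon}<1$ and $M$ is finite, this rearranges to $M\le Cb$. Hence $E\,\omega(\theta_0,\delta)\le C\delta^\upsilon Eb\le C\delta^\upsilon(P\xi^2)^{1/2}$. ∎

**Remark A.5.** Lemma A.3 is a classical type of bound (compare Jain and Marcus (1975)). Its proof is Kolmogorov's chaining argument condensed into one step, with the remainder absorbed as in the net bound for an operator norm (Vershynin (2018, Section 4.4)). The finite net in Lemma A.1 and the local envelope $F_\delta$ are also standard devices; see Newey (1991) and Newey and McFadden (1994, Lemma 4.3). Isolating a neighborhood of the decision boundary, as in (A.3), follows the proof of Theorem 1 in McKeague and Qian (2014).
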